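\documentclass[aps,pre,amsmath,amssymb,reprint]{revtex4-2}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\result}[2]{\par\smallskip\noindent\textbf{Result #1.} \emph{#2}\par\smallskip}

\begin{document}

\title{Exact limits of information control in two-action Bayesian eco-evolutionary games with true-state payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy perception of a shared resource can prevent the tragedy of the commons when the harvesters' payoffs are set by what they perceive. Selection, however, often acts through payoffs set by the true state of the resource, and we ask how much the control of information can achieve then. We consider an infinite well-mixed population with two harvesting actions and finitely many perceptions, whose perception-dependent phenotypes follow the replicator dynamics and drive a logistic resource. The payoffs are affine in the true state, high harvesting is dominant in the replete state, and all phenotypes are initially present. We determine the supremum, over channels and initial conditions, of the lower limit of the time-averaged resource. It has one explicit value for static (time-independent and Lipschitz) channels and another for arbitrary channels. Both are less than the carrying capacity, so no channel prevents the tragedy completely. Whenever they exceed the fixed-point level, they are approached by oscillations that persist for an open set of initial conditions: the former with an erasure channel having many perceptions, and the latter with a Gaussian channel having a periodic perception threshold. For an open set of games, the resource goes extinct under every static channel, while the periodic channel can sustain it.
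\end{abstract}
\maketitle

\section{Introduction}

A harvester seldom sees the resource that she exploits. She sees a cue, and whoever shapes the cue has some hold over the harvest. It is therefore tempting to fight the tragedy of the commons (ToC)~\cite{Hardin} with information instead of rewards and punishments. The difficulty is that a population adapts: if heeding a cue does not pay, the individuals who ignore it take over. This paper is about how much resource information can sustain in the face of such adaptation.

The natural setting is eco-evolutionary game dynamics~\cite{Weitz,Tilman}. Patra, Das Bairagya, and Chakraborty~\cite{Patra} placed a Gaussian noisy channel between the resource and the players, and showed that a Bayesian game results, whose pure strategies are phenotypes assigning an action to each perception. They found that noise and erasure can drive the resource to its carrying capacity, and proposed tuning the channel to mitigate the ToC. Benefits of imperfect information have been reported in related models too~\cite{Barfuss,Kleshnina,Mondal}, and a common signal helps learning agents share a resource~\cite{Danassis}. Closest to our question, Paarporn \emph{et al.}~\cite{Paarporn} numerically computed locally optimal propaganda and awareness campaigns over a finite horizon, and observed that these induce large oscillations. To our knowledge, the optimum over all channels has not been determined.

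In Ref.~\cite{Patra}, as in the information policies of Ref.~\cite{Paarporn}, the perceived state fixes the payoff matrix. A player who mistakes a replete resource for a depleted one thus loses nothing by her restraint. We keep the phenotypes and the resource equation of Ref.~\cite{Patra}, but let the payoffs follow the true state, as in the original model of Weitz \emph{et al.}~\cite{Weitz}. High harvesting is dominant in the replete game, the depleted game is arbitrary, and all phenotypes are initially present.

In this setting we solve the optimization problem twice: over all channels with finitely many perceptions, and over the static ones among them. In each case we prove a bound valid for every such initial condition, and show that it cannot be improved. For the payoff matrices of Ref.~\cite{Patra}, we also interpolate between the two kinds of payoff. Complete prevention of the ToC turns out to be possible exactly when perception carries at least half of the weight.

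Several of the ideas we use come from elsewhere. Optimizing over signals that must remain worth obeying is the subject of information design~\cite{Kamenica,Bergemann}. It has been extended to large populations~\cite{Koessler}, to states driven by the receivers' actions~\cite{Iyer}, and to learning receivers~\cite{Lin}. Signal-dependent strategies are known to stabilize correlated outcomes under evolutionary dynamics~\cite{Koch}. Our bounds start from the no-regret property of the replicator equation~\cite{HSV}. Our static channel lets an action accumulate a payoff advantage and spends it later, a device used against learners in Ref.~\cite{Braverman}.

\section{Framework}

\subsection{The Bayesian game with true-state payoffs}

Consider an infinite well-mixed population whose members harvest at a low rate ($L$) or a high rate ($H$). The resource has relative abundance $n\in[0,1]$. Every player's payoff matrix is $n{\sf M_r}+(1-n){\sf M_d}$, where ${\sf M_r}$ and ${\sf M_d}$ are the $2\times2$ matrices of the replete and the depleted states. If $z$ is the frequency of low-harvesters, the payoff of $L$ minus that of $H$ is
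\begin{equation}
G(z,n)=(1-n)\,a(z)-n\,b(z).
\end{equation}
Here $a$ and $b$ are affine functions, with slopes $a'$ and $b'$. The first is the gain from restraint in the depleted state, and the second is its cost in the replete state. We assume throughout that $b>0$ on $[0,1]$, and place no restriction on $a$. The matrices of Ref.~\cite{Patra} correspond to
\begin{equation}
a(z)=b(z)=\Delta(z)\equiv(T-R)z+(P-S)(1-z),\label{eq:Delta}
\end{equation}
with $T>R$ and $P>S$.

There are finitely many perceptions $s$, which are the players' types. At time $t$, each player independently has perception $s$ with probability $p_s(t)$. A phenotype is specified by the set $A$ of perceptions on which it plays $L$. It therefore plays $L$ with probability $p(A)\equiv\sum_{s\in A}p_s$.

\subsection{The eco-evolutionary dynamics}

Let $\pi_A$ be the frequency of phenotype $A$, and put $x_s\equiv\sum_{A\ni s}\pi_A$, so that $z=\sum_sp_sx_s$. The replicator and resource equations are
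\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\pi_A&=\pi_A\,[p(A)-z]\,G(z,n),\label{eq:rep}\\
\dot n&=\epsilon n(1-n)[(1+\theta)z-1],\label{eq:res}
\end{align}
\end{subequations}
where $\epsilon,\theta>0$. We call a state \emph{interior} if $0<n<1$ and every $\pi_A$ is positive.

Three consequences of Eq.~(\ref{eq:dyn}) are used repeatedly. First, define
\begin{equation}
q\equiv\frac1{1+\theta},\quad \kappa\equiv\epsilon(1+\theta),\quad m\equiv\ln\frac n{1-n}.
\end{equation}
Then $\dot m=\kappa(z-q)$, so $q$ is the frequency of low-harvesters that holds the resource steady. For any bounded piecewise continuous $f$,
\begin{equation}
\int_0^t f(m)(z-q)\,dt=\frac1\kappa\int_{m(0)}^{m(t)}f(m)\,dm.\label{eq:balance}
\end{equation}

Second, the phenotype $\emptyset$, which always plays $H$, has growth rate $-zG$. Its frequency cannot exceed one, and hence
\begin{equation}
\int_0^t zG\,dt\ge\ln\pi_\emptyset(0).\label{eq:regret}
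\end{equation}

Third, introduce \emph{scores} $u_s$ obeying $\dot u_s=p_sG$. An interior solution has the form
\begin{equation}
\pi_A(t)\propto w_A\exp\sum_{s\in A}u_s(t),\label{eq:score}
\end{equation}
with constants $w_A>0$. Pairing each $A\not\ni s$ with $A\cup\{s\}$ gives
\begin{equation}
\left|\ln\frac{x_s}{1-x_s}-u_s\right|\le B\equiv\ln\frac{\max_Aw_A}{\min_Aw_A}.\label{eq:logit}
\end{equation}
In particular, we need not confine the population to the Wright manifold.

\subsection{The channels and the sustained resource}

An \emph{arbitrary channel} is any rule producing measurable probabilities $p_s(t)$. It may use a clock, the state of the population, and the entire past. A \emph{static channel} has $p_s=p_s(n)$, with each $p_s$ Lipschitz on $[0,1]$. An example is the Gaussian channel of Ref.~\cite{Patra}. It has two perceptions, replete ($r$) and depleted ($d$), with
\begin{equation}
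p_d=\omega(n;n_c)\equiv\frac{\int_0^{n_c}e^{-(n^o-n)^2/2\sigma^2}dn^o}{\int_0^1e^{-(n^o-n)^2/2\sigma^2}dn^o},\label{eq:gauss}
\end{equation}
where $\sigma$ is the noise strength and $n_c\in(0,1)$ is the perception threshold.

We write $\av{\cdot}_t$ for the average over $[0,t]$, and call $\liminf_{t\to\infty}\av n_t$ the \emph{sustained resource} of a trajectory.

\section{Analyzing the limits of information control}

Put $a^*\equiv\max\{a(q),a(1)\}$ and $b_*\equiv\min\{b(q),b(1)\}$, and define
\begin{subequations}\label{eq:k}
\begin{align}
k_0&\equiv\frac{a(q)}{b(q)},\\
k_1&\equiv\max_{q\le c\le1}\min\left\{\frac{a(q)}{c\,b(q)},\frac{a^*}{b(c)}\right\},\label{eq:k1}\\
k_2&\equiv\frac{a^*}{b_*}.
\end{align}
\end{subequations}
Let $N_i\equiv k_i/(1+k_i)$ if $k_i>0$, and $N_i\equiv0$ otherwise. Then $N_0\le N_1\le N_2<1$.

The level $N_0$ is what fixed points offer. If $N_0>0$, an interior state with $n=N_0$ and all $x_s=q$ is a fixed point for every channel. Under a static channel, a fixed point with $n>N_0$ is unstable: either $\emptyset$ invades it, or $z=0$ and the resource moves away from $n=1$. Linear stability analysis of fixed points would therefore suggest that information is of no use. The four results below show otherwise, and together give our main conclusion:

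\emph{The supremum of the sustained resource, over interior initial conditions and static channels, is $N_1$. Over interior initial conditions and arbitrary channels, it is $N_2$.}

When either value equals $N_0$, it is zero or is attained at the fixed point, so no construction is needed. Table~\ref{tab} gives some examples. For the matrices (\ref{eq:Delta}), we have $k_0=1$ and
\begin{subequations}
\begin{align}
k_1&=1+\frac{(1-q)\,|T-R-P+S|}{\max\{\Delta(0),\Delta(q)\}},\\
k_2&=1+\frac{(1-q)\,|T-R-P+S|}{\min\{\Delta(q),\Delta(1)\}}.
\end{align}
\end{subequations}
Indeed, the maximum in Eq.~(\ref{eq:k1}) is at $c=q$ if $\Delta$ is nondecreasing, and where $\Delta(c)=c\Delta(q)$ otherwise. For these matrices, information can lift the sustained resource above $1/2$ if and only if $T-R\ne P-S$.

\begin{table}
\caption{The fixed-point level $N_0$, the static optimum $N_1$, and the unrestricted optimum $N_2$. The first game is of the form (\ref{eq:Delta}). The second is the collapsing example in Fig.~3 of Ref.~\cite{Paarporn}, and the third differs from it only in $\theta$.}\label{tab}
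\begin{ruledtabular}
\begin{tabular}{cccccc}
$a(z)$&$b(z)$&$\theta$&$N_0$&$N_1$&$N_2$\\ \hline
$3-2z$&$3-2z$&$1$&$1/2$&$4/7$&$2/3$\\
$3z-1$&$1+2z$&$1/2$&$3/10$&$9/23$&$6/13$\\
$3z-1$&$1+2z$&$3$&$0$&$0$&$4/7$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{No complete prevention of ToC ($N_2<1$)}

\result{1}{Fix an interior initial condition and a number $\nu\in(0,1)$ with $\nu\ge N_2$. There is a constant $C$, independent of the channel, such that $\av n_t\le\nu+C/t$ for all $t>0$. In particular, $\limsup_{t\to\infty}\av n_t\le N_2$.}

To prove this, we note that there are constants $\mu_a$ and $\mu_b$, with $\mu_b>0$, such that on $[0,1]$
\begin{subequations}
\begin{align}
z\,a(z)&\le qa^*+\mu_a(z-q),\label{eq:linea}\\
z\,b(z)&\ge qb_*+\mu_b(z-q).
\end{align}
\end{subequations}
If $a'\ge0$, take $\mu_a=a(1)$. Otherwise $za(z)$ is concave, and we take its tangent at $q$. Similarly, take $\mu_b=b(1)$ if $b'\le0$, and the tangent slope $b(q)+qb'$ otherwise.

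Now consider the function
\begin{equation}
W\equiv\ln\pi_\emptyset+\frac{\mu_a\ln n+\mu_b\ln(1-n)}\kappa .
\end{equation}
Its time derivative is
\begin{align}
\dot W&=n[zb-\mu_b(z-q)]-(1-n)[za-\mu_a(z-q)]\nonumber\\
&\ge q[nb_*-(1-n)a^*]\ge\frac{qb_*}{1-\nu}(n-\nu),\label{eq:Wdot}
\end{align}
where the last step uses $a^*\le\nu b_*/(1-\nu)$. Whenever $n\ge\nu$, we have $W\le|\mu_a\ln\nu|/\kappa$. At such times, Eq.~(\ref{eq:Wdot}) gives
\begin{equation}
\int_0^t(n-\nu)\,dt\le\frac{1-\nu}{qb_*}\left[\frac{|\mu_a\ln\nu|}\kappa-W(0)\right].
\end{equation}
The integral starts at zero and is decreasing at all other times. Result~1 follows.

\subsection{Periodic Gaussian channel ($N_0<N_2$)}\label{sec:periodic}

Equation~(\ref{eq:balance}) says that, on a cycle, the mean of $z$ at every level of the resource is $q$. A channel cannot alter this mean. It can, however, make the players exercise restraint simultaneously, so that a low-harvester meets her own kind more often. This is enough to reach the bound.

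\result{2}{Let $N_0<\nu<N_2$ and $\eta>0$. For any $\sigma>0$, there is a periodic threshold $n_c(t)$ for which Eq.~(\ref{eq:dyn}), with the Gaussian channel, has an asymptotically stable periodic orbit whose mean resource is within $\eta$ of $\nu$. On this orbit, $0<n<1$ and all players have the phenotype $\{d\}$.}

Being asymptotically stable, the orbit attracts an open set of interior states. To construct it, put $k=\nu/(1-\nu)$. Since $a^*>kb_*$, we can choose $\alpha,\beta\in(0,1)$ such that
\begin{equation*}
F\equiv\alpha a(1)+(1-\alpha)a(q)-k[\beta b(1)+(1-\beta)b(q)]>0.
\end{equation*}
Let $\hat z(t)\in(0,1)$ have period $\Lambda$ and take the following four values in succession:
\begin{equation*}
\begin{array}{ll}
q+\sqrt\beta\,(1-q)&\text{for a time }q\nu\Lambda,\\
q-\sqrt\beta\,q&\text{for a time }(1-q)\nu\Lambda,\\
q-\sqrt\alpha\,q&\text{for a time }(1-q)(1-\nu)\Lambda,\\
q+\sqrt\alpha\,(1-q)&\text{for a time }q(1-\nu)\Lambda.
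\end{array}
\end{equation*}
Over the first two phases, $\hat z$ has mean $q$ and variance $\beta q(1-q)$. Over the last two, it has mean $q$ and variance $\alpha q(1-q)$.

The function $\hat m=\kappa\int_0^t(\hat z-q)\,dt$ is thus periodic, positive in the first two phases, and negative in the last two. Its slopes are nonzero and independent of $\Lambda$. Hence the corresponding $\hat n$ differs from the indicator of $\hat m>0$ by a function whose absolute integral over a period is $O(1)$. The averages over a period are therefore
\begin{subequations}
\begin{align}
\av{\hat n}&=\nu+O(1/\Lambda),\\
\av{\hat zG}&=q(1-\nu)F+O(1/\Lambda),\\
\av G&=(1-\nu)[a(q)-kb(q)]+O(1/\Lambda).\label{eq:avG}
\end{align}
\end{subequations}
As $k>k_0$, for large $\Lambda$ we have $|\av{\hat n}-\nu|<\eta$ and $\av G<0<\av{\hat zG}$.

The probability $\omega(n;n_c)$ increases strictly from $0$ to $1$ with $n_c$. The equation $\omega(\hat n(t);n_c(t))=\hat z(t)$ thus defines a piecewise smooth periodic threshold. With it, $\pi_{\{d\}}=1$ and $n=\hat n$ solve Eq.~(\ref{eq:dyn}).

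The linearization about this solution is triangular in the three rare phenotypes and $m$. The Floquet exponents of $\emptyset$, $\{r,d\}$, and $\{r\}$ are, respectively,
\begin{equation}
-\av{\hat zG},\quad\av G-\av{\hat zG},\quad\av G-2\av{\hat zG},\label{eq:floquet}
\end{equation}
and all are negative. The remaining exponent is $\kappa\av{\hat n(1-\hat n)\partial_n\omega}$. It is negative too, because $\sigma^2\partial_n\omega$ is the covariance of $n^o$ with the indicator of $n^o<n_c$ under the truncated Gaussian distribution. This proves Result~2.

\subsection{Static channels ($N_1\le N_2$)}

A sensory apparatus without a clock presents the same cues to the players whether the resource is rising or falling. Any swing in $z$ at a given $n$ must then come from a change in the phenotypes, and this has a price.

\result{3}{For every static channel and every interior initial condition, the sustained resource is at most $N_1$. If $a(q)\le0$, then $n(t)\to0$.}

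\result{4}{Let $N_0<\nu<N_1$ and $\eta>0$. There are a static channel and a nonempty open set of interior initial conditions for which every limit point of $\av n_t$, as $t\to\infty$, is within $\eta$ of $\nu$. Along these trajectories, $n$ stays bounded away from $0$ and $1$.}

The proofs are in Appendices~\ref{app:bound} and~\ref{app:static}. The two terms in Eq.~(\ref{eq:k1}) can be understood as follows. Suppose that the resource is nearly replete for a fraction $\nu$ of the time and nearly depleted otherwise, and that $z$ swings between $0$ and $c$ in the replete phase. Restraint must pay for itself, which requires $\nu b(c)\le(1-\nu)a^*$. In addition, perceptions of total probability $c$ switch from $L$ to $H$ in the replete phase, and they must be switched back in the depleted phase. The recovery of their scores requires $\nu c\,b(q)\le(1-\nu)a(q)$.

The channel of Result~4 meets both requirements. It tells the players how far $m$ is from zero, on a suitable coarse scale, without telling them on which side. When the resource is abundant, it erases the message with probability $1-c$. The scores then change sign one after another, so the population itself serves as the missing clock.

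Two consequences are worth noting. When $a(q)>0$, Eq.~(\ref{eq:k1}) gives $k_1\le(1+\theta)k_0$, with equality if $a(0)\le0$. A static channel can thus multiply the odds $\nu/(1-\nu)$ of the sustained resource by at most $1+\theta$, relative to the fixed point. Next, suppose that
\begin{equation}
a(q)<0<a(1),
\end{equation}
so that the depleted game is a coordination game in which restraint pays only at frequencies above $q$. Every static channel then leads to collapsing ToC from every interior state. Nevertheless $N_2>0$, and a periodic threshold sustains the resource with only two perceptions.

\subsection{Payoffs partly set by perception}

We finally locate the point at which the complete prevention found in Ref.~\cite{Patra} is lost. Take the matrices (\ref{eq:Delta}) and the two perceptions $s=r,d$. Give a player of type $s$ the payoff matrix
\begin{equation}
\lambda{\sf M}_s+(1-\lambda)[n{\sf M_r}+(1-n){\sf M_d}].
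\end{equation}
The model of Ref.~\cite{Patra} is $\lambda=1$, and ours is $\lambda=0$.

\result{5}{In this model, if $0\le\lambda<1/2$, the supremum of the sustained resource over arbitrary channels and interior initial conditions is
\begin{equation}
\frac{\Delta^*}{\Delta^*+(1-2\lambda)\Delta_*}<1,\label{eq:lambda}
\end{equation}
where $\Delta^*$ and $\Delta_*$ are the larger and the smaller of $\Delta(q)$ and $\Delta(1)$. If $1/2\le\lambda\le1$, a static Gaussian channel gives $n\to1$ on an open set of interior initial conditions.}

The advantage of $L$ now depends on the type:
\begin{equation*}
G_d=(1-n)\Delta-n(1-2\lambda)\Delta,\qquad G_r=G_d-2\lambda\Delta .
\end{equation*}
The case $\lambda=0$ has been treated, so let $0<\lambda<1/2$. The growth rate of $\emptyset$ is at least $-zG_d$. The proof of Result~1 therefore applies with $a=\Delta$ and $b=(1-2\lambda)\Delta$, and gives the bound (\ref{eq:lambda}).

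For sharpness, use the orbit of Sec.~\ref{sec:periodic} with these $a$ and $b$. The last two exponents in Eq.~(\ref{eq:floquet}) are lowered by $2\lambda\av{(1-\hat z)\Delta}\ge2\lambda(1-q)\min\Delta$. The leading term of Eq.~(\ref{eq:avG}) has a nonpositive limit as $\nu$ rises to the bound. Hence the orbit is stable for $\nu$ just below the bound and $\Lambda$ large.

If $\lambda\ge1/2$, then $G_r\le0\le G_d$ everywhere, so $\pi_{\{d\}}$ never decreases. Choose $n_c$ with $\omega(1;n_c)>q$. If $\omega(1;n_c)\pi_{\{d\}}(0)>q$, then $z-q$ stays above a positive constant, and $n\to1$.

\section{Conclusions}

When the payoffs follow the true state of the resource, information has a definite and computable worth. Fixed points reveal none of it, since the gain over $N_0$ comes from coordinating the players' restraint in time. A clock and two perceptions suffice to approach the optimum $N_2$. Without a clock the optimum is $N_1$. Some channel sustains a positive resource if and only if $\max\{a(q),a(1)\}>0$, and some static channel does so if and only if $a(q)>0$.

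The bounds are global, but the constructions are local: we have not shown that they work from every initial condition. They also take the resource very close to exhaustion in each cycle, and the static one relies on very rare phenotypes. They establish that the bounds cannot be lowered, and should not be read as management advice. It remains to find the static optimum for a prescribed number of perceptions, and to see how mutation or a finite population changes it. Systems with several resources are also of interest, because Eq.~(\ref{eq:balance}) is special to one.

\appendix

\section{The bound for static channels}\label{app:bound}

Here we prove Result~3. Put $h(n)\equiv G(q,n)$, which is positive for $n<N_0$ and negative for $n>N_0$.

Suppose first that $n>N_0$ at all late times. At a late time with $z=q$, we have $\dot n=0$. The Lipschitz functions $p_s(n(t))$ then have zero derivative, and
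\begin{equation}
\dot z=h(n)\sum_A\pi_A[p(A)-q]^2<0.
\end{equation}
So $z-q$ eventually has a fixed sign, and $n$ tends monotonically to some $n_\infty\ge N_0$. If $N_0<n_\infty<1$, then $|z-q|$ is integrable and $\av{zG}_t\to qh(n_\infty)<0$. If $n_\infty=1$, then eventually $z\ge q$ and $zG\le-\frac q2\min b$. Both contradict Eq.~(\ref{eq:regret}), and hence $n\to N_0$. This settles, in particular, the case $a(q)\le0$.

If $n<N_0$ at all late times, there is nothing to prove. We may thus assume that $a(q)>0$ and that $n=N_0$ at arbitrarily late times, which we call \emph{returns}. The main step is to find returns tending to infinity along which
\begin{equation}
b(q)\av{nz^2}_t\le q\,a(q)\av{1-n}_t+o(1).\label{eq:star}
\end{equation}

Let there be $J$ perceptions. Take $u_s(0)=0$, and define $v_s(t)\equiv\int_0^tp_sh\,dt$. Since $G-h$ equals $z-q$ times a bounded function of $n$, Eq.~(\ref{eq:balance}) shows that $u_s-v_s$ is a continuous function of $m$ alone.

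Fix $\eta>0$. Choose $m_1$ larger than $|m(0)|$ and than the value of $|m|$ at a return, and so large that:
\begin{itemize}
\item $n\le\eta$ for $m<-m_1$;
\item $G<0$ for all $z$, and $\sum_s|p_s(n)-p_s(1)|\le\eta$, for $m\ge m_1$.
\end{itemize}
We call $m<-m_1$, $|m|\le m_1$, and $m>m_1$ the bottom, the middle, and the top.

Let $\chi$ be $0$ on $(-\infty,-2]$, $1$ on $[-1,\infty)$, and linear in between, and put $\xi_s\equiv\chi(v_s/\Gamma)$. Take $\Gamma\ge2Jm_1\max|h|/(\kappa\eta)$, and so large that, in the middle, $v_s\le-\Gamma$ implies $e^{u_s+B}\le\eta$. By Eq.~(\ref{eq:logit}), in the middle,
\begin{equation}
x_s\le\min\{1,e^{u_s+B}\}\le\xi_s+\eta.\label{eq:mid}
\end{equation}

At the top the scores do not increase. There $x_s(t)\le\xi_s(t')+\eta$, where $t'$ is the last earlier time with $m=m_1$. Put $y\equiv\sum_sp_s(1)\xi_s$ and $y^*\equiv\limsup_{t\to\infty}y$. Since $t'\to\infty$ with $t$, at all late times spent at the top we have
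\begin{equation}
z\le y^*+3\eta.\label{eq:top}
\end{equation}
Moreover, $y$ is nondecreasing while $n<N_0$ and nonincreasing while $n>N_0$. Its value at a late time is thus at most its value at one of the two adjacent returns. So there are arbitrarily late returns $t_*$ with $y(t_*)\ge y^*-\eta$.

For such a $t_*$, define on $[0,t_*]$
\begin{equation}
Z(t)\equiv\sum_sp_s\left\{\xi_s(t_*)+[1-\xi_s(t_*)]\,\xi_s(t)\right\}.
\end{equation}
Then $\sum_sp_s\xi_s\le Z\le1$ everywhere, and $Z\ge y^*-2\eta$ at the top. Both $\xi_s(t_*)v_s(t_*)$ and
\begin{equation*}
\int_0^{t_*}\xi_sp_sh\,dt=\int_0^{v_s(t_*)}\chi(v/\Gamma)\,dv
\end{equation*}
are at least $-2\Gamma$. Hence $\int_0^{t_*}Zh\,dt\ge-4J\Gamma$, and so
\begin{equation}
b(q)\av{nZ}_{t_*}\le a(q)\av{1-n}_{t_*}+4J\Gamma/t_*.\label{eq:budget}
\end{equation}

We now compare the integrals of $nz^2$ and $qnZ$ over the times in $[0,t_*]$ spent in each region. Below, $O(1)$ is independent of $t_*$. The bottom contributes at most $\eta t_*$ to the first integral.

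In the middle, Eq.~(\ref{eq:mid}) gives
\begin{equation*}
nz^2\le qnZ+\eta+\sum_s\xi_s\,np_s(z-q).
\end{equation*}
The function $np_s(z-q)$, set to zero outside the middle, is almost everywhere the time derivative of a function of $m$ with values in $[0,2m_1/\kappa]$. Also, $|\dot\xi_s|\le\max|h|/\Gamma$. Integration by parts then bounds the integral of the last sum by $\eta t_*+O(1)$.

At the top, Eqs.~(\ref{eq:top}) and (\ref{eq:balance}) give
\begin{align*}
\int_{\rm top}nz^2\,dt&\le(y^*+3\eta)\,q\int_{\rm top}n\,dt+O(1)\\
&\le q\int_{\rm top}nZ\,dt+5\eta t_*+O(1).
\end{align*}
Altogether, $\av{nz^2}_{t_*}\le q\av{nZ}_{t_*}+8\eta+O(1/t_*)$. Combining this with Eq.~(\ref{eq:budget}), and choosing a sufficiently late $t_*$ for each of a sequence $\eta\to0$, we obtain Eq.~(\ref{eq:star}).

Pass to a subsequence of these returns along which $\av n_t\to\nu$ and $\av{nz^2}_t$ converges. We may assume $\nu>0$. By Eq.~(\ref{eq:balance}), $\av{nz}_t\to q\nu$. The Cauchy--Schwarz inequality and $z^2\le z$ then show that $\av{nz^2}_t\to cq\nu$ for some $c\in[q,1]$. Equation~(\ref{eq:star}) becomes
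\begin{equation}
\nu c\,b(q)\le(1-\nu)\,a(q).
\end{equation}
Next, $\av{nzb(z)}_t\to q\nu b(c)$, because $b$ is affine. Equations~(\ref{eq:linea}) and (\ref{eq:balance}) give $\av{(1-n)za(z)}_t\le q(1-\nu)a^*+o(1)$. Thus Eq.~(\ref{eq:regret}) yields
\begin{equation}
\nu\,b(c)\le(1-\nu)\,a^*.
\end{equation}
The last two inequalities imply $\nu\le N_1$, which proves Result~3.

\section{A static channel approaching the bound}\label{app:static}

Here we prove Result~4. We define a channel with a large scale parameter $\Lambda$, solve the dynamics in the limit $\Lambda\to\infty$, and then return to finite $\Lambda$.

\subsection{The channel}

As $N_0<N_1$, we have $a(q)>0$. Put $k=\nu/(1-\nu)$ and $c=k_0/k$. Since $k_0<k<k_1\le k_0/q$, we have $q<c<1$. By Eq.~(\ref{eq:k1}), some $\tilde c\in[q,c)$ satisfies $kb(\tilde c)<a^*$. Hence $k\min\{b(q),b(c)\}<a^*$.

Let $\zeta=1$ if $a(1)>0$, and otherwise let $\zeta\in(q,1]$ be the zero of $a$. In both cases $a(\zeta)/\zeta=\max\{a(1),0\}$. Consider
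\begin{equation}
\alpha\frac{a(\zeta)}\zeta+(1-\alpha)a(q)-k[\beta b(c)+(1-\beta)b(q)].\label{eq:F}
\end{equation}
This is negative at $\alpha=\beta=0$ and has a positive maximum on $[0,1]^2$. We fix $\alpha,\beta\in(0,1)$ at which it vanishes.

Let $K\ge2$ be an integer and let $\gamma\in(q,1)$. Put $c_1=\zeta_1=\gamma$, and $c_j=1$, $\zeta_j=\zeta$ for $2\le j\le K$. We need positive numbers $\tau_j^\pm$ and $\rho_j^\pm$, for $1\le j\le K$, such that
\begin{subequations}\label{eq:E}
\begin{align}
&\frac{c_j}{\zeta_j}a(\zeta_j)\tau_j^-+a(q)\rho_{j-1}^-=b(c)\tau_j^++b(q)\rho_j^+,\label{eq:E1}\\
&(c-q)[b(0)\tau_j^++b(q)\rho_{j-1}^+]\nonumber\\
&\quad=c_j\left[\left(1-\frac q{\zeta_j}\right)a(0)\tau_j^-+(1-q)a(q)\rho_j^-\right],\label{eq:E2}
\end{align}
\end{subequations}
where $\rho_0^\pm\equiv0$. Take $\rho_j^-=1-\alpha$ and $\rho_j^+=k(1-\beta)$ for $j\ge1$, and $\tau_j^-=\alpha$ and $\tau_j^+=k\beta$ for $j\ge2$.

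For $j\ge2$, Eq.~(\ref{eq:E1}) is the vanishing of (\ref{eq:F}). Subtracting Eq.~(\ref{eq:E2}) from $q$ times Eq.~(\ref{eq:E1}) leaves $a(q)=ck\,b(q)$, which is the definition of $c$. So both equations hold.

For $j=1$, Eq.~(\ref{eq:E}) is a linear system for $\tau_1^\pm$. At $\gamma=q$ it is triangular and nonsingular, and its solution is positive. We fix $\gamma>q$ so close to $q$ that the solution is still positive and $a(\gamma)>0$. None of these choices depends on $K$.

Put $X=m/\Lambda$. Starting at $X=0$, lay out consecutive \emph{upper bands} $j=1,\dots,K$ upward, with widths $\kappa q(1-q/c)\tau_j^+$. Lay out consecutive \emph{lower bands} $j=1,\dots,K$ downward, with widths $\kappa q(1-q/\zeta_j)\tau_j^-$. The edge of a band farther from zero is its \emph{outer} edge, and the other is its \emph{inner} edge. The perceptions are $0,1,\dots,K+1$, where $0$ stands for an erased message. The channel is as follows:
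\begin{itemize}
\item In upper band $j$, $p_j=c$ and $p_0=1-c$.
\item In lower band $j$, $p_j=c_j$ and $p_0=1-c_j$.
\item Above all bands, $p_0=1$.
\item Below all bands, $p_{K+1}=1$.
\end{itemize}
Around each edge we interpolate linearly over an interval of unit length in $m$. For large $\Lambda$ these intervals are disjoint. The channel is constant near $n=0$ and $n=1$, and so is Lipschitz in $n$.

\subsection{The limit dynamics}

Put $U_s=u_s/\Lambda$, measure time in units of $\Lambda$, and take $1<w_A<2$ in Eq.~(\ref{eq:score}). Then $X$ and the $U_s$ are uniformly Lipschitz in time. Consider solutions on a bounded time interval, with $\Lambda\to\infty$ and convergent initial values. Along a subsequence, $X$ and $U_s$ converge uniformly, and $p_s$ and $z$ converge weak-$*$ in $L^\infty$. We use the same letters for the limits. They satisfy the following almost everywhere (a.e.).
\begin{enumerate}
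\item[(i)] $\dot X=\kappa(z-q)$. In particular, $z=q$ a.e. on the set of times spent at an edge.
\item[(ii)] Away from the edges, $p$ is the vector listed above. At an edge, it is a convex combination of the two adjacent vectors.
\item[(iii)] $\sum_{U_s>0}p_s\le z\le\sum_{U_s\ge0}p_s$.
\item[(iv)] $\dot U_s=p_sg(z)$, where $g=a$ for $X<0$ and $g=-b$ for $X>0$.
\end{enumerate}
Properties (i) and (ii) are preserved by weak limits. Property (iii) follows from Eq.~(\ref{eq:logit}), since $x_s$ tends locally uniformly to $1$ where $U_s>0$, and to $0$ where $U_s<0$.

For (iv), work on a compact time interval on which the limiting $X$ is nonzero. Before the limit is taken,
\begin{equation*}
\dot U_s=p_sg(q)+\frac{g'}\kappa\frac d{dt}\int_0^Xp_s\,dX+o(1).
\end{equation*}
The integral converges uniformly to that of the uninterpolated channel. The time derivative of its limit is $p_s\dot X$ a.e., because $\dot X=0$ a.e. at an edge. This gives (iv).

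Suppose that $U_0<0<U_{K+1}$ throughout. We now show that (i)--(iv) determine the motion in each situation that we shall meet. By the score of a band we mean $U_j$, where $j$ is its label. The regions above and below all bands have scores $U_0$ and $U_{K+1}$.

\emph{Passage.} In a band with negative score, $z=0$. In a band with positive score, $z=c$ (upper) or $z=c_j$ (lower), which exceeds $q$. An edge whose two adjacent scores have the same strict sign is crossed instantly, by (ii) and (iii). This includes $X=0$ when $U_1\ne0$.

\emph{Halt.} At an edge with positive score below and negative score above, $X$ is pushed back from both sides. It stays there, as in a sliding motion~\cite{Filippov}, and $z=q$ determines $p$. At the outer edge of lower band $j$, we get $p_{j+1}=q$ and $p_j=c_j(1-q)$, so $U_j$ rises. At the outer edge of upper band $j$, we get $p_j=q$, so $U_j$ falls; here $p_{j+1}=c-q$ if $j<K$. The halt lasts until $U_j=0$.

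\emph{End of an upper halt.} The score above the edge is negative, so $X$ cannot rise past it. At the edge $p_j\ge z=q$ a.e., and in the band $p_j=c$. Hence $\dot U_j\le-q\min b$. Thus $U_j$ becomes negative at once, and $X$ descends through the band with $z=0$.

\emph{End of a lower halt.} Now $U_{j+1}>0$, so $X$ cannot fall past the edge. At the edge $p_{j+1}\le z=q$ a.e. Hence $p_j\ge c_j(1-q)$ both there and in the band. Suppose that $a(c_j)>0$. If $a'<0$, then $a(z)\ge a(c_j)$, and $\dot U_j>0$. If $a'\ge0$, we integrate
\begin{equation*}
\dot U_j=p_ja(q)+c_ja'\dot X/\kappa
\end{equation*}
and use the fact that $X$ is not below its starting value. Either way, $U_j$ becomes positive at once, and $X$ ascends through the band with $z=c_j=\zeta_j$.

The remaining case is $j\ge2$ and $a(1)\le0$, in which $a(0)>0$. Here $\dot U_j>0$ a.e. where $U_j<0$, so $U_j\ge0$. The time spent at the outer edge has measure zero. Indeed, there $U_j>0$ would give $z=1$, while $\dot U_j>0$ cannot hold on a subset of $\{U_j=0\}$ of positive measure. In the band, a.e., either $U_j>0$ and $\dot U_j=a(1)\le0$, or $U_j=\dot U_j=0$. Hence $U_j$ stays zero, and $X$ ascends with $a(z)=0$, that is, with $z=\zeta_j$ again.

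In this last case, suppose that $U_{j-1}<0$ when $X$ reaches the inner edge. Then $X$ cannot rise further. It cannot fall either, since $U_j\ge0$ persists and so $z\ge\zeta>q$ a.e. in band $j$. Therefore $p_j\ge z=q$, the score $U_j$ becomes positive at once, and an ordinary halt follows.

\subsection{One cycle}

Start at $X=0$ with $U_1,\dots,U_K<0$. We claim that, for suitable initial scores, the limit motion is the following.
\begin{enumerate}
\item $X$ descends through all the lower bands, taking a time $(1-q/\zeta_j)\tau_j^-$ in band $j$.
\item For $j=K,\dots,1$, it halts at the outer edge of lower band $j$ for a time $\tilde\rho_j^-$, and then ascends through that band in a time $q\tau_j^-/\zeta_j$.
\item It ascends through all the upper bands, taking a time $q\tau_j^+/c$ in band $j$.
\item For $j=K,\dots,1$, it halts at the outer edge of upper band $j$ for a time $\tilde\rho_j^+$, and then descends through that band in a time $(1-q/c)\tau_j^+$.
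\end{enumerate}
Add up the changes in $U_j$ given by (iv), and read Eq.~(\ref{eq:E}) with $\tilde\rho$ in place of $\rho$ and $\tilde\rho_0^\pm=0$. The $j$th lower halt ends when the right side of Eq.~(\ref{eq:E2}) equals the initial value of $-U_j$. This determines $\tilde\rho_j^-$. From then until the end of the $j$th upper halt, $U_j$ gains $q$ times the left side of Eq.~(\ref{eq:E1}) and loses $q$ times the right side. So Eq.~(\ref{eq:E1}) determines $\tilde\rho_j^+$. The final value of $-U_j$ is the left side of Eq.~(\ref{eq:E2}).

The claim holds whenever all the $\tilde\rho_j^\pm$, $j\ge1$, so determined are positive. In that case $U_j$ moves linearly between two negative values in step 1, and between two positive values in step 3. Only the situations analyzed above then arise, and the limit motion is unique.

The map from the initial to the final $(U_1,\dots,U_K)$ is affine. By Eq.~(\ref{eq:E}), it has a fixed point with negative entries at which $\tilde\rho=\rho$. The final $U_j$ depends only on $\tilde\rho_{j-1}^+$, hence only on $\tilde\rho_{j-2}^-$, and hence only on the initial $U_{j-2}$; it is constant for $j\le2$. The linear part of the map is thus nilpotent, and the map contracts distances by a factor $1/2$ in a suitable norm.

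At the fixed point, the times spent in $X<0$ and $X>0$ are $\mathcal T^-=K+O(1)$ and $\mathcal T^+=kK+O(1)$. The mean of $z$ over each is $q$. So the sum of all the scores changes in one cycle by
\begin{equation*}
a(q)\mathcal T^--b(q)\mathcal T^+=K[a(q)-kb(q)]+O(1).
\end{equation*}
Fix $K$ so large that this is negative and $\mathcal T^+/(\mathcal T^++\mathcal T^-)$ is within $\eta/3$ of $\nu$. The scores $U_1,\dots,U_K$ return to their initial values, and $U_{K+1}$ gains $qa(q)\rho_K^->0$. Therefore $U_0$ suffers a net loss.

Choose an open ball $\mathcal B$ about the fixed point, in the above norm, so small that on its closure the itinerary is valid, $U_0$ has a net loss, $U_{K+1}$ has a net gain, and the fraction of time with $X>0$ is within $\eta/2$ of $\nu$.

\subsection{Finite $\Lambda$}

Let $\mathcal T_*$ exceed all the cycle lengths on the closure of $\mathcal B$, and put $D=1+\mathcal T_*\max|G|$. Let $\mathcal S_\Lambda$ consist of the states of the form (\ref{eq:score}) with
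\begin{gather*}
1<w_A<2,\quad|m|<1,\quad(U_1,\dots,U_K)\in\mathcal B,\\
U_0<-D,\quad U_{K+1}>D.
\end{gather*}
This is a nonempty open set of interior states. We claim that, for all large $\Lambda$, every trajectory starting in $\mathcal S_\Lambda$ is in $\mathcal S_\Lambda$ again after a rescaled time between $\tau_1^+$ and $\mathcal T_*$, over which the mean of $n$ is within $\eta$ of $\nu$.

If not, take counterexamples with $\Lambda\to\infty$, and pass to a subsequence along which the initial $(U_1,\dots,U_K)$ converge. By the choice of $D$, we have $U_0<-1$ and $U_{K+1}>1$ on $[0,\mathcal T_*]$. For these two scores, only the increments need to converge. A further subsequence therefore converges to the cycle described above.

That cycle ends by crossing $X=0$ downward, since $U_1<0$ there. Hence the approximating trajectories have $m=0$ at times tending to the cycle length. At those times, $(U_1,\dots,U_K)$ tends to a point in the closed ball of half the radius. For large $\Lambda$, moreover, $U_0$ has decreased and $U_{K+1}$ has increased. The $w_A$ are constant, so the state is again in $\mathcal S_\Lambda$. Finally, the limiting $X$ is nonzero a.e., so the mean of $n$ tends to the fraction of time with $X>0$. This contradicts the choice of the counterexamples.

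Fix such a large $\Lambda$ and apply the claim repeatedly. The time axis splits into intervals whose lengths are bounded above and away from zero, and on each of them the mean of $n$ is within $\eta$ of $\nu$. Also, $|m|\le1+\kappa\Lambda\mathcal T_*$ at all times. This proves Result~4.

\end{document}
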